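# Trust-region methods that reuse probabilistic models: second-order complexity with subquadratic dependence on the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize, from exact function values, a function of $n$ variables that is bounded below and has Lipschitz gradient and Hessian. Gratton, Royer, Vicente, and Zhang proved that trust-region methods with probabilistically fully quadratic models drive the gradient norm and the negative curvature below $\epsilon$ in $\mathcal O(\epsilon^{-3})$ iterations. We give a method whose iterations cost $\mathcal O(n^2)$ evaluations, as one quadratic interpolation model does, and whose iteration bound is smaller by a factor of order $n^{4/5}/(\log n)^{7/5}$ when $\epsilon\le n^{-2/5}$. In that range it needs $\mathcal O(n^{6/5}(\log n)^{7/5}\epsilon^{-3})$ evaluations, both in expectation and with probability exponentially close to one. If the Lipschitz constant of the Hessian in the Frobenius norm is known to be at most $\varrho$ times the spectral one, the bound becomes $\mathcal O(n\varrho^{2/5}(\log n)^{7/5}\epsilon^{-3})$ for $\epsilon\le\varrho^{1/5}n^{-1/2}$.

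## 1 Introduction

Derivative-free trust-region methods minimize a function $f:\mathbb R^n\to\mathbb R$ through local models built from its values [8]. To reach second-order critical points they need curvature information, and a quadratic interpolation model takes $(n+1)(n+2)/2$ values. This paper asks how much progress one such model can be made to yield.

**Definition 1.1** *A point $x$ is $(\epsilon_g,\epsilon_H)$-critical if $\|\nabla f(x)\|\le\epsilon_g$ and $\lambda_{\min}(\nabla^2f(x))\ge-\epsilon_H$. We write $\sigma(x)=\max\{\|\nabla f(x)\|,-\lambda_{\min}(\nabla^2f(x))\}$.*

Bandeira, Scheinberg, and Vicente [2] allowed the models to be random, and accurate only with some probability given the past. We use only the Hessian part of their condition. Below, $X_k$ and $\Delta_k$ are the random iterate and radius, with realizations $x_k$ and $\delta_k$. The $\sigma$-algebra $\mathcal F_k$ is generated by all random draws made before iteration $k$.

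**Definition 1.2** *Random symmetric matrices $\{H_k\}$ are $(p)$-probabilistically $\kappa_{eh}$-accurate if, for all $k$,*
$$\mathbb P\big(\|H_k-\nabla^2f(X_k)\|\le\kappa_{eh}\Delta_k\,\big|\,\mathcal F_k\big)\ge p .$$

The Hessians of models that are fully quadratic with conditional probability $p$ have this property. For such models, Gratton, Royer, Vicente, and Zhang [12, Theorems 3.1–3.3] proved that $\sigma\le\epsilon$ is reached in $\mathcal O(\epsilon^{-3})$ iterations, in expectation and with overwhelming probability. They require
$$p>p_0:=\frac{\ln\gamma_1}{\ln(\gamma_1/\gamma_2)},$$
where $\gamma_1<1<\gamma_2$ are the factors that update the radius. The resulting evaluation bounds are $\mathcal O(n^5\epsilon^{-3})$ in general and $\mathcal O((n\log n)^4\epsilon^{-3})$ for tridiagonal Hessians. In these bounds and all those below, the Lipschitz constants and the initial optimality gap count as constants.

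Later work extended this analysis to noisy oracles [3] and to random subspaces [5, 6]. The subspace bounds remain at least cubic in $n$. Two better bounds for $\sigma\le\epsilon$ come from other methods. Cubic regularization with finite differences needs $\mathcal O(n^2\epsilon^{-3})$ evaluations (see [9]). Zeroth-order negative curvature search needs $\mathcal O(n\epsilon^{-7/2})$, up to logarithms [16].

Reusing Hessians is known to help for first-order criticality. Doikov and Grapiglia [9] obtain $\mathcal O(n^{3/2}\epsilon^{-3/2})$ evaluations, but their curvature tolerance deteriorates with the reuse period. Adil, Bullins, Sidford, and Zhang [1] use an old Hessian as a preconditioner. They reach $\|\nabla f\|\le\epsilon$ with about $n+n^{1/3}\epsilon^{-3/2}$ gradients, which corresponds to a factor $n^{4/3}$ in function values. Even a version of that result with curvature tolerance $\sqrt\epsilon$ would give only $n^{4/3}\epsilon^{-3}$ for $\sigma\le\epsilon$.

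We improve the second-order theorems of [12], keeping the threshold $p_0$ and dropping the bound on the model Hessians. For $\epsilon\le n^{-2/5}$, Theorem 3.2 gives
$$\mathcal O\big(n^{6/5}(\log n)^{7/5}\epsilon^{-3}\big)$$
evaluations with no structural assumption on the Hessian. Up to logarithms, this range of $\epsilon$ is where the new bound is below $n\epsilon^{-7/2}$, and there it improves on every bound known to us. For tridiagonal Hessians and $\epsilon\le n^{-1/2}$, the theorem gives $\mathcal O(n(\log n)^{7/5}\epsilon^{-3})$. We claim no improvement of first-order evaluation bounds.

The exponent has a simple origin. A weak proximal term does not remove significant negative curvature. It does keep $N$ steps of length $\delta$ within distance about $\sqrt N\delta$ of their start, rather than $N\delta$, unless $f$ has already decreased by order $N\delta^3$. The initial Hessian is then a good enough preconditioner to find negative curvature with about $N^{1/4}$ Hessian-vector products. The cost per step, $n^2/N+nN^{1/4}$, is smallest at $N=n^{4/5}$. We impose this localization on all dyadic time scales at once. That lets low-rank corrections follow the Hessian, and yields the dependence on $\varrho$.

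Several ingredients are borrowed:

- Preconditioning by an old Hessian comes from [1], the closest earlier work.
- Proximal terms were combined with negative curvature steps in [4], and the principle that iterates either improve or stay local appears in [14].
- Nested estimates are used in [17]. Tree-structured Hessian estimates along randomly signed curvature steps are used in [7]. Both concern stochastic problems.
- We use the Lanczos method with a random start [15], the randomized range finder [13], and a randomly selected iterate [10].
- The final counting argument adapts [11, 12].

Section 2 builds the curvature procedures, Section 3 contains the method and its analysis, and Section 4 lists open questions.

## 2 Curvature information from function values

### 2.1 Assumptions and finite differences

Throughout, $n\ge2$ and $\|\cdot\|$ is the Euclidean or spectral norm.

**Assumption 2.1** *The function $f$ is $\mathcal C^2$ and $f\ge f_{\rm low}$. There are $L_g,L>0$ such that $\|\nabla^2f(x)\|\le L_g$ and $\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|$ for all $x,y$.*

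Let $\varrho\in[1,\sqrt n]$ be any number such that
$$\|\nabla^2f(x)-\nabla^2f(y)\|_F\le\varrho L\|x-y\|\quad\text{for all }x,y. \tag{2.1}$$
The value $\varrho=\sqrt n$ always qualifies, so (2.1) is not an additional assumption.

**Remark 2.1** If the Hessian has a fixed symmetric pattern with at most $d$ entries per row, then $\varrho=\sqrt d$ qualifies. Indeed, row $i$ depends only on the variables in its pattern $\mathcal N_i$, so it changes by at most $L\|(x-y)_{\mathcal N_i}\|$. Summing squares gives the claim. Condition (2.1) is unaffected by rotating the variables or adding a quadratic, so dense Hessians can also have small $\varrho$.

Fix $\theta>0$ and $\tau\in(0,1)$, and set $\ell=\ln(18n^{3/2}/\tau)$. Fix integers $J\ge1$, $b\ge2$, and $q\ge2\ell$, and set $N=2^J$. Given a radius $\delta$, let
$$h=\frac{\tau\delta}{48Jn^{3/2}},\qquad \xi=\frac{\theta\delta q^2}{\ell^2},\qquad \omega=\sqrt nLh=\frac{\tau L\delta}{48Jn},\qquad \Gamma=\theta+L .$$
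The quantities $\omega$ and $\Gamma$ occur only in the analysis. Ties are broken by fixed measurable rules.

Let $G(y)$ be the central-difference gradient with step $h$. For $v\ne0$, put $u=v/\|v\|$ and $h'=h/\max\{1,\|v\|\}$, and define
$$[D(y,v)]_i=\|v\|\,\frac{f(y+h'u+h'e_i)-f(y+h'u)-f(y+h'e_i)+f(y)}{h'^2}.$$
Computing $G$ takes $2n$ evaluations. Computing $D$, which we call a *product*, takes at most $3n$.

**Lemma 2.1** *We have $\|G(y)-\nabla f(y)\|\le\omega h/6$ and $\|D(y,v)-\nabla^2f(y)v\|\le\omega\min\{1,\|v\|\}$.*

**Proof.** By Taylor's theorem, each entry of $G(y)$ has error at most $Lh^2/6$. The quotient in the definition of $D$ equals
$$\int_0^1\!\!\int_0^1e_i^\top\nabla^2f(y+h'su+h's'e_i)\,u\,ds\,ds',$$
which is within $Lh'$ of $e_i^\top\nabla^2f(y)u$. □

In particular, the matrix with columns $D(x_k,e_j)$ is symmetric, uses $(n+1)(n+2)/2$ values, and has error at most $\sqrt n\,\omega\le L\delta_k$. Hence Definition 1.2 can always be met at this cost, with $p=1$ and $\kappa_{eh}=L$.

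### 2.2 Low-rank corrections

The first procedure estimates $E=\nabla^2f(y)-\nabla^2f(y')$ from the approximate products $\widehat E(v)=D(y,v)-D(y',v)$, applied column by column.

> **Correct$(y,y',r)$**, for an integer $r\ge2$.
> If $r\ge n$, set $Q=I$. Otherwise draw a standard Gaussian $\Omega\in\mathbb R^{n\times2r}$ and let $Q$ be an orthonormal basis of the range of $Y=\widehat E(\Omega)$. Compute $W=\widehat E(Q)$ and return $C=\frac12(WQ^\top+QW^\top)$.

It uses at most $8r$ products. We need two facts from [13, Propositions 10.1 and 10.2]. For a fixed matrix $S$ and a standard Gaussian matrix $\Omega'$ with $m$ columns, $\mathbb E\|S\Omega'\|\le\sqrt m\|S\|+\|S\|_F$. For a standard Gaussian $r\times2r$ matrix $\Omega'$ with $r\ge2$, $\mathbb E\|\Omega'^\dagger\|\le\mathrm e\sqrt{2/r}$.

**Lemma 2.2** *The output satisfies $\mathbb E\|E-C\|\le11\|E\|_F/\sqrt r+13\sqrt n\,\omega$.*

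**Proof.** Each column of $W-EQ$ has norm at most $2\omega$. Since $E$ is symmetric,
$$\|E-C\|\le\|E(I-QQ^\top)\|+2\sqrt n\,\omega .$$
This settles the case $r\ge n$.

Let $r<n$. In an eigenbasis of $E$, write $E=\mathrm{diag}(\Sigma_1,\Sigma_2)$, where $\Sigma_1$ holds the $r$ eigenvalues of largest modulus. Then $\|\Sigma_2\|\le\|E\|_F/\sqrt r$. Split $\Omega$ accordingly into independent Gaussian blocks $\Omega_1$ and $\Omega_2$. We have $Y=E\Omega+R$ with $\|R\|\le2\sqrt{2r}\,\omega$.

A unit vector $x=(x_1,x_2)$ orthogonal to the range of $Y$ satisfies $\Omega_1^\top\Sigma_1x_1=-\Omega_2^\top\Sigma_2x_2-R^\top x$. Almost surely $\Omega_1$ has full row rank, so
$$\|E(I-QQ^\top)\|\le\|\Sigma_2\|+\|\Omega_1^\dagger\|\big(\|\Sigma_2\Omega_2\|+2\sqrt{2r}\,\omega\big).$$
By independence and the two quoted facts, the right-hand side has expectation at most
$$\big(1+\mathrm e\sqrt2(1+\sqrt2)\big)\frac{\|E\|_F}{\sqrt r}+4\mathrm e\,\omega\le\frac{11\|E\|_F}{\sqrt r}+11\omega .\qquad\square$$

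### 2.3 Directions of negative curvature

The second procedure is a Lanczos method preconditioned by a symmetric estimate $B$ of $\nabla^2f(y)$. We write $B_+$ for the positive semidefinite part of $B$.

> **Curvature$(y,B)$.**
> Set $P=B_++\xi I$ and draw $z_1$ uniformly from the unit sphere.
> For $i=1,2,\dots$, compute $w_i=P^{-1/2}D(y,P^{-1/2}z_i)$. Stop if $i=q+1$ or $w_i\in\mathrm{span}\{z_1,\dots,z_i\}$. Otherwise let $z_{i+1}$ be the normalized component of $w_i$ orthogonal to that span.
> Let $V$ and $W$ have columns $z_i$ and $w_i$. Set $z=Vc$, where $c$ is a unit eigenvector for the least eigenvalue of $\frac12(V^\top W+W^\top V)$. Return $v=P^{-1/2}z/\|P^{-1/2}z\|$.

It uses at most $q+1$ products.

**Lemma 2.3** *Let $H=\nabla^2f(y)$, $\lambda=-\lambda_{\min}(H)$, and $a=\|B-H\|/\xi$. With probability at least $1-\tau/3$, the output satisfies*
$$\lambda\le\max\big\{3(1+2a)^2\Gamma\delta,\ -4(1+2a)\,v^\top Hv\big\}. \tag{2.2}$$

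**Proof.** We may assume $\lambda>3(1+2a)^2\Gamma\delta$. Put $A=P^{-1/2}HP^{-1/2}$ and $\alpha=-\lambda_{\min}(A)$.

*Spectrum of $A$.* Since $H\preceq B_++a\xi I\preceq(1+a)P$, we have $\lambda_{\max}(A)\le1+a$. Also $B_+\preceq B+(\lambda+a\xi)I$. A unit eigenvector $u_0$ of $H$ for $-\lambda$ therefore has $u_0^\top B_+u_0\le2a\xi$. Hence
$$\alpha\ge\frac{\lambda}{(1+2a)\xi}\ge\max\Big\{3(1+a)\frac{\ell^2}{q^2},\ \frac{3L\delta}{\xi}\Big\}. \tag{2.3}$$
Set $\chi=\tau/(3\sqrt n)$ and $\varpi=2\sqrt n\,\omega/\xi$. Then $\varpi=\chi L\delta/(8J\xi)\le\chi\alpha/8$.

*Inexact products.* By Lemma 2.1, $\|w_i-Az_i\|\le\omega/\xi$. Let $r_i$ be the component of $w_i-Az_i$ orthogonal to $z_1,\dots,z_i$, and define
$$\hat A=A+\sum_i(r_iz_i^\top+z_ir_i^\top).$$
There are at most $n$ terms, so $\|\hat A-A\|\le\varpi$. Moreover, $\hat Az_i-w_i\in\mathrm{span}\{z_1,\dots,z_i\}$.

It follows that the range of $V$ contains $\varphi(\hat A)z_1$ for every polynomial $\varphi$ of degree at most $q$. If $q\ge n$, the process stops at an invariant subspace of $\hat A$, and the degree is unrestricted. Finally, $\|V^\top W-V^\top AV\|\le\varpi/2$, so
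$$z^\top Az\le\lambda_{\min}(V^\top\hat AV)+2\varpi. \tag{2.4}$$

*The starting vector.* Fix a unit eigenvector $u$ of $A$ for $-\alpha$. Then $\mathbb P(|u^\top z_1|<\chi)\le\chi\sqrt n=\tau/3$. Indeed, for $n\ge3$ the density of $u^\top z_1$ is at most $\sqrt{n/(2\pi)}$, and for $n=2$ the probability is $\frac2\pi\arcsin\chi\le\chi$.

Assume from now on that $|u^\top z_1|\ge\chi$. Let $\Pi$ be the spectral projector of $\hat A$ for the eigenvalues at most $-3\alpha/4$. From $\|(\hat A+\alpha I)u\|\le\varpi$ we get $\|(I-\Pi)u\|\le4\varpi/\alpha\le\chi/2$. Thus $\|\Pi z_1\|\ge\chi/2$.

*The Krylov subspace.* We claim that $\lambda_{\min}(V^\top\hat AV)\le-\alpha/2$. If $q\ge n$, this holds because $\Pi z_1$ lies in the range of $V$.

Let $q<n$. Put $\Lambda=1+a+\varpi\ge\lambda_{\max}(\hat A)$ and $\beta=\alpha/(2\Lambda+\alpha)<1$. By (2.3), $\varpi\le\alpha/8$, and $\ell^2/q^2\le1/4$,
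$$\beta\ge\frac{\alpha}{2(1+a)+5\alpha/4}\ge\frac{\ell^2}{q^2}\ge\frac1{n^2}.$$
With $T_q$ the Chebyshev polynomial, take $\varphi(t)=T_q\big(1-(2t+\alpha)/(\Lambda+\alpha/2)\big)$. Then $|\varphi|\le1$ on $[-\alpha/2,\Lambda]$. Since $\cosh\sqrt\beta\le1+\beta$, for $t\le-3\alpha/4$ we have
$$\varphi(t)\ge T_q(1+\beta)\ge\tfrac12\mathrm e^{q\sqrt\beta}\ge\tfrac12\mathrm e^\ell=3n/\chi .$$
For $\hat z=\varphi(\hat A)z_1$, the eigenvalues in $(-3\alpha/4,-\alpha/2)$ contribute nonpositive terms to the following form, so
$$\hat z^\top\big(\hat A+\tfrac\alpha2I\big)\hat z\le-\frac\alpha4\cdot\frac{9n^2}{\chi^2}\cdot\frac{\chi^2}{4}+\frac{\alpha}{2\beta}\le\alpha n^2\Big(\frac12-\frac9{16}\Big)<0 .$$
This proves the claim.

By (2.4), $z^\top Az\le-\alpha/4$. As $\|P^{-1/2}z\|^2\le1/\xi$, we obtain $v^\top Hv\le-\xi\alpha/4$. Now (2.3) gives (2.2). □

## 3 Complexity of a second-order trust-region method that reuses probabilistic models

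### 3.1 Algorithm and assumptions

Each iteration obtains one model Hessian and uses it for up to $N$ two-dimensional trust-region steps, which produce points $y_0,y_1,\dots$.

For $1\le t<N$, let $2^{\nu(t)}$ be the largest power of two dividing $t$, and put $t^-=t-2^{\nu(t)}$. Each $j\in\{0,\dots,J-1\}$ equals $\nu(t)$ for exactly $N/2^{j+1}$ indices $t$. Therefore
$$\sum_{t=1}^{N-1}2^{\nu(t)}=JN/2. \tag{3.1}$$
Step $t$ works on $\Phi_t=f+\pi_t$, where
$$\pi_t(y)=\frac{\theta\delta}{2J}\sum_{j=0}^{J-1}\big\|y-y_{2^j\lfloor t/2^j\rfloor}\big\|^2 .$$
This term has one center for each dyadic time scale, and its Hessian is $\theta\delta I$.

> **Algorithm 3.1: A trust-region method with reused models**
>
> Fix $\theta,\tau,J,b,q$ as in Section 2.1. Choose $0<\gamma_1<1<\gamma_2$, $0<\delta_0\le\delta_{\max}$, and $x_0$. For $k=0,1,\dots$:
>
> 1. Obtain a model Hessian $H_k$. Set $\delta=\delta_k$, $y_0=x_k$, and $B_0=H_k$.
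> 2. For $t=0,\dots,N-1$:
>    - (a) If $t\ge1$, set $B_t=B_{t^-}+\mathrm{Correct}(y_t,y_{t^-},b2^{\nu(t)})$.
>    - (b) Set $v_t=\mathrm{Curvature}(y_t,B_t)$ and $g_t=G(y_t)+\nabla\pi_t(y_t)$. Let $U$ be an orthonormal basis of $\mathrm{span}\{g_t,v_t\}$, and let $W=D(y_t,U)$ column by column.
>    - (c) Let $s_t$ minimize $m_t(s)=g_t^\top Us+\frac12s^\top(U^\top W+\theta\delta I)s$ over $\|s\|\le\delta$. Set $y_{t+1}=y_t+Us_t$ if this decreases $\Phi_t$, and $y_{t+1}=y_t$ otherwise.
>    - (d) If $f(y_{t+1})\le f(x_k)-\theta N\delta^3$, the iteration is *successful*. Set $x_{k+1}=y_{t+1}$ and $\delta_{k+1}=\min\{\gamma_2\delta_k,\delta_{\max}\}$, and go to iteration $k+1$.
> 3. Otherwise the iteration is *unsuccessful*. Draw $\hat t$ uniformly from $\{0,\dots,N-1\}$, and set $x_{k+1}=y_{\hat t}$ and $\delta_{k+1}=\gamma_1\delta_k$.

The random draws in Steps 2 and 3 are independent of everything that precedes them. The method uses neither the Lipschitz constants nor the target tolerances.

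By (3.1), the corrections take at most $4bJN$ products. Apart from the cost of $H_k$, an iteration therefore uses at most
$$3nN(q+4+4bJ) \tag{3.2}$$
function evaluations.

**Assumption 3.1** *The sequence $\{H_k\}$ is $(p)$-probabilistically $\kappa_{eh}$-accurate, and $\hat p:=(1-\tau)p>p_0$.*

Every $p>p_0$ is covered by taking $\tau<1-p_0/p$. Nothing is assumed about the inaccurate matrices.

### 3.2 Behavior of the inner iterates

Fix an iteration $k$, and let $d_t=\Phi_t(y_t)-\Phi_t(y_{t+1})\ge0$. We first show that the inner iterates move little on every time scale until the iteration succeeds.

**Lemma 3.1** *Every computed $y_t$ satisfies $f(y_t)\le f(x_k)$. If $f(y_t)>f(x_k)-\theta N\delta^3$, then $\sum_{i<t}d_i\le\theta N\delta^3$. If in addition $t<N$, then*
$$\sum_{i=1}^t\|y_i-y_{i^-}\|^2\le2JN\delta^2,\qquad\|\nabla\pi_t(y_t)\|\le\theta\sqrt{2N}\,\delta^2 .$$

**Proof.** For $1\le i<N$, passing from $\pi_{i-1}$ to $\pi_i$ moves the centers with $j\le\nu(i)$ to $y_i$ and keeps the others. The center with $j=\nu(i)$ was $y_{i^-}$. Thus
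$$\Phi_{i-1}(y_i)-\Phi_i(y_i)\ge\frac{\theta\delta}{2J}\|y_i-y_{i^-}\|^2 .$$
Set $\pi_N=0$ and note that $\pi_0(y_0)=0$. Telescoping gives
$$f(x_k)-f(y_t)\ge\pi_t(y_t)+\sum_{i<t}d_i+\frac{\theta\delta}{2J}\sum_{i=1}^{\min\{t,N-1\}}\|y_i-y_{i^-}\|^2 .$$
All terms on the right are nonnegative. The claims follow, the last one from the Cauchy–Schwarz bound $\|\nabla\pi_t(y_t)\|^2\le2\theta\delta\,\pi_t(y_t)$. □

Next, a step with small decrease bounds both the gradient and the curvature along $v_t$.

**Lemma 3.2** *If step $t$ is executed and $d_t\le3\theta\delta^3/\tau$, then $-v_t^\top\nabla^2f(y_t)v_t\le7\Gamma\delta/\tau$ and*
$$\|\nabla f(y_t)\|\le\mathcal G(\delta):=\sqrt{6\Gamma L_g/\tau}\;\delta^{3/2}+(7\Gamma/\tau)\sqrt N\,\delta^2 .$$

**Proof.** By Lemma 2.1, the Hessian of $m_t$ is within $\sqrt2\,\omega\le L\delta/6$ of $U^\top\nabla^2\Phi_t(y_t)U$. In particular, its norm is at most $L_g+\Gamma\delta$. For $\|s\|\le\delta$,
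$$|\Phi_t(y_t+Us)-\Phi_t(y_t)-m_t(s)|\le\frac{\omega h\delta}6+\frac{L\delta^3}{12}+\frac{L\delta^3}6\le\frac{L\delta^3}3 .$$
Hence $-m_t(s_t)\le d_t+L\delta^3/3\le3\Gamma\delta^3/\tau$.

Comparing $s_t$ with the Cauchy step, and with the better of the two steps $\pm\delta U^\top v_t$, gives
$$-m_t(s_t)\ge\frac12\max\Big\{\|g_t\|\min\Big\{\frac{\|g_t\|}{L_g+\Gamma\delta},\delta\Big\},\ \delta^2\big(-v_t^\top\nabla^2f(y_t)v_t-\Gamma\delta\big)\Big\}.$$
The second entry yields the curvature bound. The first yields
$$\|g_t\|\le\sqrt{6\Gamma L_g/\tau}\,\delta^{3/2}+6\Gamma\delta^2/\tau .$$
Since step $t$ is executed, Lemma 3.1 applies to $y_t$. With Lemma 2.1, it gives $\|\nabla f(y_t)-g_t\|\le\Gamma\delta^2+\theta\sqrt{2N}\delta^2$. The gradient bound follows because $7+\sqrt{2N}\le7\sqrt N$ for $N\ge2$. □

### 3.3 Number of favorable iterations

Define
$$\kappa_B=\kappa_{eh}+L+\frac{11J\varrho L}{\sqrt b},\qquad\kappa_H=\frac{28\Gamma}\tau\Big(1+\frac{6\kappa_B\ell^2}{\tau\theta q^2}\Big)^2 .$$
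Call iteration $k$ *favorable* if it is successful or if $x_{k+1}$ is $(\mathcal G(\delta_k),\kappa_H\delta_k)$-critical. Let $Z_k$ be the indicator of this event. The next lemma is the core of the analysis.

**Lemma 3.3** *Under Assumptions 2.1 and 3.1, $\mathbb P(Z_k=1\mid\mathcal F_k)\ge\hat p$.*

**Proof.** Condition on $\mathcal F_k$ and on an $H_k$ with $\|H_k-\nabla^2f(x_k)\|\le\kappa_{eh}\delta$. It suffices to show that the iteration is then favorable with probability at least $1-\tau$.

Let $\mathcal U$ be the event that the iteration is unsuccessful. Let $\mathcal R_i\supset\mathcal U$ be the event that step $i$ is executed. Write $\eta_t=\|B_t-\nabla^2f(y_t)\|$. We bound the probabilities of three events by $\tau/3$ each.

*(i) $\mathcal U$ holds and $d_{\hat t}>3\theta\delta^3/\tau$.* On $\mathcal U$, Lemma 3.1 gives $\sum_{t<N}d_t\le\theta N\delta^3$. So at most a fraction $\tau/3$ of the indices have $d_t>3\theta\delta^3/\tau$.

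*(ii) $\mathcal U$ holds and (2.2) fails at step $\hat t$.* For each $t$, Lemma 2.3 bounds by $\tau/3$ the probability that step $t$ is executed and (2.2) fails there. Average over $t$.

*(iii) $\mathcal U$ holds and $\eta_{\hat t}>3\kappa_B\delta/\tau$.* Let $\zeta_i$ be the spectral norm of the error of the correction at step $i$, so that $\eta_i\le\eta_{i^-}+\zeta_i$. An index $i\ge1$ occurs in the chain $t,t^-,(t^-)^-,\dots$ exactly when $i\le t<i+2^{\nu(i)}$. On $\mathcal U$, therefore,
$$\frac1N\sum_{t=0}^{N-1}\eta_t\le\kappa_{eh}\delta+\frac1N\sum_{i=1}^{N-1}2^{\nu(i)}\zeta_i .$$
The event $\mathcal R_i$ and the points $y_i,y_{i^-}$ are determined before the $i$-th correction is drawn. Lemma 2.2 and (2.1) give
$$\mathbb E[1_{\mathcal R_i}\zeta_i]\le\frac{11\varrho L}{\sqrt{b\,2^{\nu(i)}}}\,\mathbb E\big[1_{\mathcal R_i}\|y_i-y_{i^-}\|\big]+13\sqrt n\,\omega .$$
Apply Lemma 3.1 at the last executed step, together with (3.1) and the Cauchy–Schwarz inequality. For every realization,
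$$\sum_{i=1}^{N-1}1_{\mathcal R_i}2^{\nu(i)/2}\|y_i-y_{i^-}\|\le\sqrt{JN/2}\,\sqrt{2JN\delta^2}=JN\delta .$$
Combining the last three displays,
$$\mathbb E[1_{\mathcal U}\,\eta_{\hat t}]\le\kappa_{eh}\delta+\frac{11J\varrho L\delta}{\sqrt b}+\frac{13}2J\sqrt n\,\omega\le\kappa_B\delta .$$
Markov's inequality bounds the probability of (iii) by $\tau/3$.

Suppose now that $\mathcal U$ holds and none of the three events occurs. Lemma 3.2 gives $\|\nabla f(x_{k+1})\|\le\mathcal G(\delta)$. Also $a=\eta_{\hat t}/\xi\le3\kappa_B\ell^2/(\tau\theta q^2)$. By (2.2) and Lemma 3.2,
$$-\lambda_{\min}(\nabla^2f(x_{k+1}))\le28(1+2a)^2\Gamma\delta/\tau\le\kappa_H\delta .\qquad\square$$

Given $\epsilon_g,\epsilon_H>0$, let $K$ be the first index for which $X_K$ is $(\epsilon_g,\epsilon_H)$-critical. Set
$$\bar\delta=\min\Big\{\frac{\delta_0}{\gamma_2},\ \frac{\epsilon_H}{\kappa_H},\ \Big(\frac{\tau\epsilon_g^2}{24\Gamma L_g}\Big)^{1/3},\ \Big(\frac{\tau\epsilon_g}{14\Gamma\sqrt N}\Big)^{1/2}\Big\},$$
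$$\Xi=\frac{\gamma_2^3}{\gamma_1^3\,p_0}\cdot\frac{f(x_0)-f_{\rm low}}{\theta N\bar\delta^3}+1+\frac{\ln(\delta_0/\bar\delta)}{\ln(1/\gamma_1)} .$$
The summability bound of [12, Lemma 3.3] would leave a term $\delta_0^3/\bar\delta^3$ that is not divided by $N$. We therefore count iterations directly.

**Lemma 3.4** *For any realization with $K>k$, we have $\sum_{l<k}Z_l\le\Xi+p_0k$.*

**Proof.** Let $c_1=\ln(1/\gamma_1)$ and $c_2=\ln\gamma_2$, so that $p_0=c_1/(c_1+c_2)$. Call an iteration $l<k$ *small* if $\delta_l<\bar\delta$, and *large* otherwise. A small iteration has $\mathcal G(\delta_l)\le\epsilon_g$ and $\kappa_H\delta_l\le\epsilon_H$. Since $K>k$, a small favorable iteration must be successful.

The quantity $\ln\min\{\delta_l,\gamma_2\bar\delta\}$ takes its largest possible value at $l=0$. It rises by $c_2$ at a small successful iteration and falls by at most $c_1$ at any other. So the number $s$ of small successful iterations satisfies $sc_2\le(k-s)c_1$, that is, $s\le p_0k$.

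Let $S$ be the number of successful iterations with $\delta_l>\gamma_1\bar\delta/\gamma_2$. The values $f(x_l)$ are nonincreasing by Lemma 3.1, so
$$S\le(\gamma_2/\gamma_1)^3\,\frac{f(x_0)-f_{\rm low}}{\theta N\bar\delta^3}.$$
The quantity $\max\{0,\ln(\delta_l/(\gamma_1\bar\delta))\}$ starts at $c_1+\ln(\delta_0/\bar\delta)$. It rises only at those $S$ iterations, by at most $c_2$ each time. It falls by $c_1$ at every large unsuccessful iteration. The number of large iterations is thus at most
$$S+\frac{c_2}{c_1}S+1+\frac{\ln(\delta_0/\bar\delta)}{c_1}\le\Xi .\qquad\square$$

### 3.4 Worst case complexity and global rate

Let $c=(\hat p-p_0)^2/(8\hat p)$.

**Theorem 3.1** *Let Assumptions 2.1 and 3.1 hold, and let $\epsilon_g,\epsilon_H>0$. For every integer $k\ge2\Xi/(\hat p-p_0)$,*
$$\mathbb P(K\le k)\ge1-\mathrm e^{-ck}.$$
*Moreover, $\mathbb E(K)\le2\Xi/(\hat p-p_0)+1/(1-\mathrm e^{-c})$.*

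**Proof.** By Lemma 3.4, $K>k$ implies $\sum_{l<k}Z_l\le\mu k$, where $\mu=(\hat p+p_0)/2$. By Lemma 3.3 and successive conditioning, for $s>0$,
$$\mathbb E\exp\Big(-s\sum_{l<k}Z_l\Big)\le\exp\big(-\hat pk(1-\mathrm e^{-s})\big)\le\exp\big(-\hat pk(s-s^2/2)\big).$$
Markov's inequality with $s=(\hat p-\mu)/\hat p$ gives $\mathbb P(K>k)\le\mathrm e^{-ck}$. Summing $\mathbb P(K>k)$ over $k\ge0$ gives the bound in expectation. □

We now balance the costs of the model, the corrections, and the Lanczos steps by choosing
$$b=\lceil(\varrho\ell)^{2/5}\rceil,\qquad q=\lceil b\ell\rceil,\qquad J=\min\{j\ge1:2^j\ge n/q\}. \tag{3.3}$$
Since $\ell>3$, these values satisfy $b\ge2$ and $q\ge2\ell$. They also satisfy
$$q\le4\varrho^{2/5}\ell^{7/5},\qquad \frac nq\le N\le\frac{2n}{\varrho^{2/5}} .$$
The choice $\varrho=\sqrt n$ requires no information about $f$.

**Theorem 3.2** *Let Assumptions 2.1 and 3.1 hold, with parameters (3.3). Suppose each $H_k$ costs at most $(n+1)(n+2)/2$ evaluations. Let $K_\epsilon$ be the first index with $\sigma(X_{K_\epsilon})\le\epsilon$, where $N\epsilon^2\le2$. This last condition holds whenever $\epsilon\le\varrho^{1/5}n^{-1/2}$.*

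*There is a constant $C$, depending only on $L$, $L_g$, $f(x_0)-f_{\rm low}$, $\kappa_{eh}$, $p$, $\theta$, $\tau$, $\gamma_1$, $\gamma_2$, and $\delta_0$, for which the following hold.*

1. *Each iteration costs $\mathcal O(n^2)$ evaluations, and*
$$\mathbb P\Big(K_\epsilon\le\Big\lceil\frac{C}{N\epsilon^3}\Big\rceil\Big)\ge1-\exp\Big(-\frac{cC}{N\epsilon^3}\Big)\ge1-\exp\Big(-\frac{cC}{2\epsilon}\Big).$$
2. *With at least the same probability, and also in expectation, the number of evaluations made before reaching $X_{K_\epsilon}$ is*
$$\mathcal O\big(n\,\varrho^{2/5}(\log n)^{7/5}\epsilon^{-3}\big).$$
*For $\varrho=\sqrt n$ and $\epsilon\le n^{-2/5}$, this is $\mathcal O(n^{6/5}(\log n)^{7/5}\epsilon^{-3})$.*
3. *For every integer $k\ge C\sqrt N$,*
$$\mathbb P\Big(\min_{l\le k}\sigma(X_l)\le\Big(\frac C{Nk}\Big)^{1/3}\Big)\ge1-\mathrm e^{-ck}.$$

*The constants in $\mathcal O(\cdot)$ depend on the same quantities as $C$.*

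**Proof.** We have $J\le1+\log_2n\le\ell$ and $b^{5/2}\ge\varrho\ell$. Hence
$$\frac{\kappa_B\ell^2}{q^2}\le\frac{\kappa_B}{b^2}\le\kappa_{eh}+12L ,$$
and $\kappa_H$ is bounded independently of $n$ and $\varrho$.

Take $\epsilon_g=\epsilon_H=\epsilon$. Since $2\le N\le2\epsilon^{-2}$, we have $\epsilon\le1$ and
$$\bar\delta^{-3}=\mathcal O\big(1+\epsilon^{-3}+\epsilon^{-2}+N^{3/4}\epsilon^{-3/2}\big)=\mathcal O(\epsilon^{-3}).$$
Also $N(1+\ln(\delta_0/\bar\delta))=\mathcal O(\epsilon^{-2}(1+\ln(1/\epsilon)))=\mathcal O(\epsilon^{-3})$. So $2\Xi/(\hat p-p_0)\le C/(N\epsilon^3)$ for a constant $C$ of the stated kind. Theorem 3.1 now gives the probability bound in part 1, and $\mathbb E(K_\epsilon)=\mathcal O(1+1/(N\epsilon^3))$.

Since $bJ\le q$ and $q\ge4$, the count (3.2) is at most $18nNq$. The model costs at most $2n^2\le2nNq$. Thus an iteration costs at most $20nNq$ evaluations. This is $\mathcal O(n^2)$, because $Nq\le2\max\{n,q\}$ and $q=\mathcal O(n)$.

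Multiplying the cost per iteration by the iteration bounds, and using $N\le2\epsilon^{-3}$, gives $\mathcal O(nq\epsilon^{-3})$ evaluations. This proves part 2.

For part 3, apply part 1 with $\epsilon=(C/(Nk))^{1/3}$, which is at most $N^{-1/2}$. □

The global rate in [12, Theorem 3.1] is $k^{-1/3}$. Part 3 replaces it by $(Nk)^{-1/3}$, with a failure probability of the same form. For $\varrho=\sqrt n$, the factor $N$ is of order $n^{4/5}/(\log n)^{7/5}$.

The hypotheses on the models can always be met. For example, take the finite-difference Hessian of Section 2.1, with $\gamma_1=1/2$, $\gamma_2=2$, and $\tau=1/4$. For tridiagonal Hessians and $n\ge3$, Remark 2.1 allows $\varrho=\sqrt3$. When $\epsilon\le n^{-1/2}$, the bound $\mathcal O((n\log n)^4\epsilon^{-3})$ of [12] then becomes $\mathcal O(n(\log n)^{7/5}\epsilon^{-3})$.

The gain is in models and function values. The total number of inner steps is still $\mathcal O(\epsilon^{-3})$, and each involves dense linear algebra. The exponent in the failure probability is proportional to the number of iterations, so it shrinks along with the iteration bound. The constant $C$ grows polynomially in $1/\tau$, so the dependence on $p-p_0$ is worse than in [12].

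### 3.5 A note on global convergence

Theorem 3.1 holds for all tolerances and shows that $K$ is almost surely finite. Applying it with $\epsilon_g=\epsilon_H=1/j$, for $j=1,2,\dots$, gives $\mathbb P(\inf_k\sigma(X_k)=0)=1$ under Assumptions 2.1 and 3.1.

## 4 Remarks on open questions

We have not proved a lower bound. It remains open whether the exponent $6/5$ is optimal for the measure $\sigma$ among bounds proportional to $\epsilon^{-3}$, and whether the logarithmic factor is needed.

The analysis uses exact function values, with a difference step smaller than the radius by a polynomial factor in $n$. It would be useful to know how much noise, in the sense of [3], can be tolerated at the same evaluation cost.

Finally, the nearly linear bound requires an upper estimate of $\varrho$. A rule that adapts $b$ and $q$ from the observed corrections might remove this requirement.
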